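\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{ppt}{Proposition}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}
\newtheorem{notat}{Notation}

\begin{document}

\title[Learned weights and Bayes-optimal shrinkage]{Learned weights and asymptotically Bayes-optimal shrinkage for non-stationary Gaussian samples under strongly log-concave invariant priors}
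\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We observe $N+1$ independent centered Gaussian vectors of dimension $n$ proportional to $N$. Each has its own covariance matrix, with spectrum in a fixed interval $[h_1,h_2]\subset(0,\infty)$, and one of these matrices is to be estimated in normalized Frobenius loss. We construct a polynomial-time estimator that learns weights from the data and combines products of weighted sample covariances. It attains the Bayes risk asymptotically, uniformly over all rotation-invariant priors on the sequence of precision matrices that are strongly log-concave with a given constant, and over their mixtures. It uses no knowledge of the prior and needs no regularity in time. For every deterministic sequence of covariances, it asymptotically matches or beats all equivariant $U$-statistics of any fixed order. Finally, for bounded $h_2/h_1$, log-concavity can be dropped when $(1-h_1/h_2)^2N/n$ is below a constant. When this quantity is above another constant, no estimator attains the Bayes risk uniformly over all invariant priors.
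\end{abstract}

\maketitle

\section*{Introduction}
For identically distributed Gaussian samples, the right form of a covariance estimator is known. The sample covariance is sufficient, and an equivariant function of it shares its eigenvectors, so only the eigenvalues have to be chosen. Ledoit and P\'ech\'e \cite{LP} found their optimal values when the dimension is proportional to the sample size, and Ledoit and Wolf \cite{LW} showed how to estimate them.

Time series are rarely identically distributed, and the common remedy is to weight the observations. Oriol \cite{Oriol} derived the optimal non-linear shrinkage of a weighted sample covariance. Related formulas were obtained for multiplicative noise \cite{BABP}, correlated samples \cite{BJ} and variance components \cite{XJ}, and a cross-validated version was proposed in \cite{TZ}. In \cite{Oriol} the weights are given, and all samples still have the same covariance. The non-stationarity that motivates the weights is therefore outside the model, although it matters in practice \cite{BCL}. Ding and Zheng \cite{DZ} treat a specific dynamic model, the scalar BEKK recursion, and estimate its unconditional covariance.

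When each sample has its own covariance, the reduction to eigenvalues is lost. One has to decide which weights to use, and whether weighted sample covariances contain all the useful information. The answers seem to depend on the dynamics, which is unknown.

We show that one estimator settles both questions for a large class of dynamics. It measures the similarity between observations, turns the similarities into weights, and regresses a single held-out observation on products of the resulting weighted sample covariances. For Gaussian samples whose covariances are bounded above and below, it attains asymptotically the Bayes risk of every rotation-invariant, strongly log-concave law of the precision matrices, and of every mixture of such laws (Theorem \ref{main}). The comparison is with all estimators, including those that know the law. The class contains random walks, long memory and seasonal dynamics, conditioned on the spectral bounds. It also contains hidden regimes that switch at every step.

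The proof has two independent parts. Under log-concavity, the Bayes estimator is within $O(1/D)$ in squared error of a sum of functions of $D$ observations (Theorem \ref{order}). For an arbitrary deterministic sequence of covariances, no equivariant sum of this kind asymptotically beats our estimator (Theorem \ref{paths}). We also find, up to constants that depend on the condition number, when log-concavity can be dropped (Theorem \ref{threshold}).

Several ingredients have precedents. Fitting on held-out data is the principle of NERCOME \cite{Lam}. Polynomial estimators in one matrix are studied in \cite{Sem,BDP}, and symmetry is used to reduce general polynomial estimators to simpler families in \cite{Sem,MW}. Our similarities adapt the two-step kernel of \cite{LS} and the column sampling of \cite{FKV}. The closest result on several matrices is due to Jekel \cite{Jekel}: conditional expectations in convex matrix models are asymptotically non-commutative functions, provided the gradient of the potential is approximable by trace polynomials. We assume no such approximability, our number of matrices grows with $n$, and the joint law of data and parameters need not be log-concave. Instead we use the local-to-global method for high-order random walks \cite{KO,AL}, in a form close to that of Gotlib and Kaufman \cite{GK}. It is a discrete counterpart of the monotonicity under Gaussian noise of \cite{KP}, and Theorem \ref{order} is an analogue of the polynomial approximation theorem \cite{Gauss}. Loop equations on the orthogonal group, and their uniqueness at weak coupling, appear in \cite{CGM}.

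\section{Notation, definitions and hypotheses}

\begin{notat}[Data and norms]
The observations are $y_0,y_1,\dots,y_N\in\R^n$, with covariances $\Sigma_0,\dots,\Sigma_N$ and precision matrices $\Omega_t=\Sigma_t^{-1}$. We call $\Sigma=(\Sigma_t)_{t=0}^N$ the \emph{path}, and the target is $\Sigma_0$. We write:
\begin{itemize}
\item $c_n=n/N$, $[N]=\{1,\dots,N\}$, $Y=(y_0,\dots,y_N)$ and $y_A=(y_t)_{t\in A}$,
\item $\tr=\frac1n\Tr$, $\|M\|_2^2=\tr(M^\top M)$ and $\|M\|_F^2=\Tr(M^\top M)$, with $\|M\|$ the operator norm,
\item $B_w=\frac1N\sum_{s=1}^Nw(s)y_sy_s^\top$, the sample covariance with weights $w:[N]\to\R$.
\end{itemize}
\end{notat}

One may think of $y_0$ as the latest observation and of $s$ as a lag. No hypothesis refers to the order of the indices, so any observation can play the role of $y_0$.

\begin{as}
Throughout the paper we assume:
\begin{itemize}
\item[H1:] $c_n\to c\in(0,\infty)$ as $n\to\infty$.
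\item[H2:] Each $\Sigma_t$ is real symmetric with spectrum in $[h_1,h_2]$, where $0<h_1\le h_2<\infty$ are fixed.
\item[H3:] Given the path, the $y_t$ are independent and $y_t\sim\mathcal N(0,\Sigma_t)$.
\end{itemize}
\end{as}

\begin{notat}[Risks]
The risk of an estimator $U$ is $R(U,\Sigma)=\E\|U-\Sigma_0\|_2^2$. For a prior $\pi$ on paths, we set $R(U,\pi)=\int R(U,\Sigma)\,d\pi(\Sigma)$. The Bayes risk $R^*(\pi)$ is the infimum of $R(U,\pi)$ over all estimators. A prior is \emph{invariant} if it is preserved by $(\Sigma_t)_t\mapsto(O\Sigma_tO^\top)_t$ for every orthogonal $O$.
\end{notat}

\begin{dft}[Strongly log-concave invariant priors]\label{prior}
Let $K>0$. A prior is \emph{$K$-log-concave} if it can be represented as
\[
\Omega_t=\mu_tI+\sum_{i=1}^ma_{ti}G_i,\qquad \sum_{i=1}^ma_{ti}^2\le K\qquad(0\le t\le N),
\]
where $m$, $\mu_t$ and $a_{ti}$ are deterministic and the symmetric matrices $G=(G_1,\dots,G_m)$ have a density proportional to
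\[
\exp\Big(-\frac n2\sum_{i=1}^m\Tr G_i^2-V(G)\Big).
\]
Here $V$ is any convex function with values in $(-\infty,+\infty]$ that is invariant under simultaneous orthogonal conjugation and equals $+\infty$ where H2 fails. We denote by $\Pi_n(K)$ the set of all mixtures of $K$-log-concave priors.
\end{dft}

All these objects except $K$ may depend arbitrarily on $n$. In particular, no spectral distribution is assumed to converge.

\begin{ex}[Drift]
Let $(\Omega_t)$ be an invariant Gaussian matrix process with temporal covariance $aa^\top$, conditioned on H2. Every temporal covariance with diagonal at most $K$ is allowed. This covers Brownian, Ornstein--Uhlenbeck, fractional and periodic dynamics. One may add to $V$ convex spectral potentials, or penalties on the trace norms or operator norms of the increments.
\end{ex}

\begin{ex}[Hidden regimes]\label{regimes}
Let $\Omega_t=3I+G_{\sigma(t)}$, with $V=0$ if all $\|G_i\|\le2$ and $V=+\infty$ otherwise. This prior is $1$-log-concave for each sequence of labels $\sigma$. So it lies in $\Pi_n(1)$ whenever $\sigma$ is independent of $G$, whatever the law of $\sigma$ and the number of regimes.
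\end{ex}

\begin{dft}[Equivariant estimators of finite order]
A matrix-valued statistic $U$ is \emph{equivariant} if $U(OY)=OU(Y)O^\top$ for every orthogonal $O$. It has \emph{order $D$} if $U=\sum_{|A|\le D}U_A(y_A)$, with measurable kernels $U_A$ of at most polynomial growth. Let $\cU_D$ be the space of equivariant statistics of order $D$, and set
\[
R_D(\Sigma)=\inf_{U\in\cU_D}R(U,\Sigma),\qquad R_{\rm eq}(\Sigma)=\inf_{U\text{ equivariant}}R(U,\Sigma).
\]
\end{dft}

These are oracle risks, since $U$ may be chosen with knowledge of the whole path up to a common rotation.

\section{The estimator and its optimality}

\subsection{Learned weights}
Let $q=\max(1,\lfloor\frac12\sqrt{\log n}\rfloor)$.

\begin{dft}[The estimator $\hat\Sigma_n$]\label{est}
\leavevmode
\begin{itemize}
\item[1-] Draw $u_1,\dots,u_q$ independently and uniformly in $[N]$. For $u$ among them and $s\in[N]$, compute the similarity
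\[
\hat k(u,s)=\frac1{Nn^2}\sum_{v\in[N]\setminus\{u,s\}}(y_u^\top y_v)^2(y_v^\top y_s)^2 .
\]
\item[2-] Split $[N]$ into $q$ blocks whose sizes differ by at most one. For each block $J$ and each monomial $p$ of degree at most $q$ in $q$ variables, form $B_w$ with
\[
w(s)=\mathbf 1_J(s)\,p\big(\hat k(u_1,s),\dots,\hat k(u_q,s)\big).
\]
\item[3-] Let $\cV_n$ be the linear span of $I$ and of all products of at most $q$ of these matrices. Then $\hat\Sigma_n$ is the orthogonal projection of $y_0y_0^\top$ on $\cV_n$, for the Frobenius inner product.
\end{itemize}
\end{dft}

The space $\cV_n$ is stable under transposition, so $\hat\Sigma_n$ is symmetric. The number of products is at most $2(q4^q)^q$, which is below $\sqrt n$ for large $n$. Step 3 is thus a small least-squares problem, and the total cost is $O(n^{7/2})$ arithmetic operations. The risk of $\hat\Sigma_n$ includes the randomness of the $u_j$.

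\subsection{Bayes optimality}

\begin{thm}[Bayes optimality without knowledge of the prior]\label{main}
Assume H1--H3. For every $K>0$,
\[
\lim_{n\to\infty}\ \sup_{\pi\in\Pi_n(K)}\big(R(\hat\Sigma_n,\pi)-R^*(\pi)\big)=0 .
\]
\end{thm}

The estimator does not depend on $K$, $h_1$ or $h_2$. Since the convergence is uniform, under a mixture it does as well as a statistician who is told which component was drawn. In Example \ref{regimes}, it does as well as if the labels were observed.

Theorem \ref{main} is deduced in Appendix \ref{apxC} from the next two results. The first involves no prior.

\begin{thm}[Arbitrary paths]\label{paths}
Assume H1--H3. For every $D\ge0$,
\[
\limsup_{n\to\infty}\ \sup_{\Sigma}\big(R(\hat\Sigma_n,\Sigma)-R_D(\Sigma)\big)\le0 ,
\]
where the supremum is over all deterministic paths satisfying H2.
\end{thm}

\begin{thm}[Approximation of the Bayes estimator]\label{order}
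Assume H2--H3. Let $\pi$ be $K$-log-concave, $n\ge2Kh_2^2$ and $\Lambda=Kh_2^2(N+1)/(2n)$. For every $D\ge0$,
\[
\inf_{U\in\cU_D}R(U,\pi)\le R^*(\pi)+\frac{13\,h_2^2\,\Lambda e^{4\Lambda}}{D+1}.
\]
\end{thm}

They are proved in Appendices \ref{apxA} and \ref{apxB}. The bound of Theorem \ref{order} depends on the dimension only through $(N+1)/n$.

\subsection{Comparison with the shrinkage of one weighted sample covariance}
Given an orthonormal basis $(v_i)$ computed from the data, the best eigenvalues give the oracle
\[
\Sigma^{\rm or}=\sum_{i=1}^n(v_i^\top\Sigma_0v_i)\,v_iv_i^\top .
\]
The benchmark of \cite{Oriol} is the case where $(v_i)$ diagonalizes $B_w$.

\begin{crl}\label{compare}
Assume H1--H3.
\begin{itemize}
\item[(i)] Fix $d_2>0$ and a bounded continuous $f:\R\to\R$. Then $R(\hat\Sigma_n,\Sigma)\le R(f(B_w),\Sigma)+o(1)$, uniformly over paths and over deterministic weights with $|w|\le d_2$.
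\item[(ii)] Fix $K$. Then $R(\hat\Sigma_n,\pi)\le\E\|\Sigma^{\rm or}-\Sigma_0\|_2^2+o(1)$, uniformly over $\pi\in\Pi_n(K)$ and over all rules for computing the basis from the data.
\end{itemize}
\end{crl}

The gain over weights chosen in advance can be an arbitrarily large factor.

\begin{ppt}\label{gap}
Consider Example \ref{regimes} with two regimes and independent uniform labels. Fix $0<d_1\le d_2$. There is $r>0$ such that, for all small enough $c$, all deterministic weights with values in $[d_1,d_2]$ and any eigenbasis of $B_w$,
\[
\liminf_{n\to\infty}\E\|\Sigma^{\rm or}-\Sigma_0\|_2^2\ge r,\qquad\text{whereas}\qquad\limsup_{n\to\infty}R(\hat\Sigma_n,\pi)\le6c .
\]
\end{ppt}

Both statements are proved in Appendix \ref{apxC}.

\section{Priors that are not log-concave}
The need for an assumption on the prior is governed by the signal-to-noise ratio
\[
\varepsilon=\frac{1-h_1/h_2}{\sqrt c}.
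\]

\begin{thm}[Threshold for adaptation to all invariant priors]\label{threshold}
For every $\varrho>1$ there are constants $0<\varepsilon_0<\varepsilon_1$ such that the following holds under H1--H3 whenever $h_2/h_1\le\varrho$.
\begin{itemize}
\item[(i)] If $\varepsilon\le\varepsilon_0$, then
\[
\limsup_{n\to\infty}\ \sup_\Sigma\big(R(\hat\Sigma_n,\Sigma)-R_{\rm eq}(\Sigma)\big)\le0 .
\]
Consequently $R(\hat\Sigma_n,\pi)-R^*(\pi)\to0$, uniformly over all invariant priors.
\item[(ii)] If $\varepsilon\ge\varepsilon_1$, then
\[
\liminf_{n\to\infty}\ \inf_U\ \sup_{\pi\text{ invariant}}\big(R(U,\pi)-R^*(\pi)\big)>0 ,
\]
where the infimum is over all estimators.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{apxD}. In case (i), knowing all the covariance matrices up to a rotation brings no asymptotic advantage. In case (ii), this knowledge can reveal their common eigenvectors one by one. So Theorem \ref{main} would be false for unrestricted invariant priors, with any estimator.

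\section{Conclusion}
For Gaussian samples with bounded spectra and strongly log-concave invariant dynamics, weighted sample covariances suffice for asymptotically optimal estimation, provided that their weights are learned and that several of them may be multiplied together. The dynamics itself does not have to be specified.

The results have limits. The proof of Theorem \ref{paths} uses compactness and gives no rate in $n$. The parameter $q$ grows very slowly, and we have not tested the estimator numerically. Log-concavity excludes priors with a prescribed non-scalar spectrum. For those, we prove optimality among statistics of fixed order, and among all estimators only when $\varepsilon\le\varepsilon_0$. We do not determine the exact threshold in Theorem \ref{threshold}.

\section{Appendix: Proof of Theorem \ref{paths}}\label{apxA}
We first derive an identity satisfied by all equivariant statistics. It shows that the best statistic of order $D$ is a sum of products of the matrices $y_ty_t^\top$, with coefficients of a simple form. We then show that such sums are approximated in $\cV_n$.

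The path is deterministic in this section. For random matrices we write $\langle Z,Z'\rangle=\E\tr(Z^\top Z')$ and $\|Z\|_\E^2=\langle Z,Z\rangle$. The symbol $\sum^*$ denotes a sum over tuples $t=(t_1,\dots,t_d)$ of distinct elements of $[N]$. For a function $\kappa$ on $[N]^d$, the norm $\|\kappa\|_{L^2}$ refers to the uniform probability measure. Constants $C$ may depend on $d$, $c$, $h_1$, $h_2$ and on stated bounds, but not on $n$ or on the path.

\subsection{Chains}
Let $p_t$ be the density of $y_t$, and let $H_t^{(j)}=\nabla^jp_t(y_t)/p_t(y_t)$ be its Hermite tensors. We set
\[
\xi_t=y_ty_t^\top-\Sigma_t,\qquad\eta_t=H_t^{(2)}=\Omega_t\xi_t\Omega_t .
\]

\begin{lem}\label{crude}
Let $j_1,\dots,j_d\in\{2,4\}$. For each tuple $t$, let $Z_t$ be the matrix obtained by contracting all but two indices of a deterministic tensor $\Theta_t$ with $H_{t_1}^{(j_1)}\otimes\dots\otimes H_{t_d}^{(j_d)}$. Then, with $|\Theta_t|$ the Euclidean norm,
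\[
\Big\|{\sum}^*Z_t\Big\|_\E^2\le\frac Cn{\sum}^*|\Theta_t|^2 .
\]
The same holds if every term has an additional factor $H_0^{(2)}$.
\end{lem}

\begin{proof}
A contraction $\Theta\cdot H_t^{(j)}$ is centered and has variance at most $j!\,h_1^{-j}|\Theta|^2$. By independence, $\E\|Z_t\|_F^2\le C|\Theta_t|^2$. Two terms are orthogonal unless their tuples are permutations of each other.
\end{proof}

A \emph{chain of length $d$} is a random matrix
\[
F=(nN)^{-d/2}{\sum}^*\,W_0(t)\,\eta_{t_1}W_1(t)\cdots\eta_{t_d}W_d(t),
\]
whose \emph{slots} $W_l(t)$ are deterministic matrices with operator norms bounded uniformly in $t$ and $n$. The tensor $W_0\otimes\dots\otimes W_d$ has norm $O(n^{(d+1)/2})$, so $\|F\|_\E\le C$. A chain of length $d$ is orthogonal to every square-integrable function of fewer than $d$ observations.

\begin{lem}\label{pairing}
For two chains $F,F'$ of length $d$,
\[
\langle F,F'\rangle=N^{-d}{\sum}^*\prod_{l=0}^d\tr\big(W_l(t)^\top\Omega_{t_l}W_l'(t)\Omega_{t_{l+1}}\big)+O(1/n).
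\]
Here and below, matrices indexed by $t_0$ or $t_{d+1}$ stand for $I$.
\end{lem}

\begin{proof}
Only pairs of tuples $t,t'$ that are permutations of each other contribute. We have $\E[(\eta_s)_{ab}(\eta_s)_{ij}]=(\Omega_s)_{ai}(\Omega_s)_{bj}+(\Omega_s)_{aj}(\Omega_s)_{bi}$. So each pair gives $2^d$ products of unnormalized traces, each trace being $O(n)$. The slots of $F$ and $F'$ alternate in every trace, so a product has at most $d+1$ traces. Equality requires each slot of $F$ to be joined at both ends to a single slot of $F'$. Starting from the left end, this forces $t'=t$ and the pairing $(\Omega_s)_{ai}(\Omega_s)_{bj}$ at every position, which gives the displayed term. The other terms total at most $Cn^{-1}(nN)^{-d}N^dn^d=C/n$.
\end{proof}

For $\kappa:[N]^d\to\R$ we define
\[
P_\kappa=(nN)^{-d/2}{\sum}^*\kappa(t)\,y_{t_1}y_{t_1}^\top\cdots y_{t_d}y_{t_d}^\top\in\cU_d,\qquad
J_\kappa=(nN)^{-d/2}{\sum}^*\kappa(t)\,\eta_{t_1}\cdots\eta_{t_d}.
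\]
Expand each factor of $P_\kappa$ as $\Sigma_s\eta_s\Sigma_s+\Sigma_s$. In a term where $j$ positions carry no $\eta$, freeze these $j$ indices. The term is then $c_n^{-j/2}$ times an average, over the frozen indices, of chains of length $d-j$. Lemma \ref{crude} and Jensen's inequality give
\begin{equation}\label{L2}
\|P_\kappa\|_\E+\|J_\kappa\|_\E\le C\|\kappa\|_{L^2}.
\end{equation}
The term with $j=0$ has slots $\Sigma_{t_l}\Sigma_{t_{l+1}}$, up to the scalar $\kappa(t)$, and the others are orthogonal to $J_\kappa$. For bounded $\kappa$, Lemma \ref{pairing} therefore gives
\begin{equation}\label{dual}
\langle P_\kappa,J_\kappa\rangle=\|\kappa\|_{L^2}^2+O(1/n).
\end{equation}

\subsection{The loop equation}

\begin{lem}\label{loop}
Let $F$ be a chain of length $d$ and $0\le i\le d$. Define $F^\circ$ and $F^+$ by replacing the slot $W_i(t)$ by, respectively,
\[
\tr(W_i(t))\,I\qquad\text{and}\qquad\frac1n\sum_{s\in[N]\setminus\{t_1,\dots,t_d\}}W_i(t)\,(\Sigma_s\eta_s-\eta_s\Sigma_s).
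\]
Then every square-integrable equivariant $U$ satisfies
\[
|\langle U,F-F^\circ-F^+\rangle|\le Cn^{-1/2}\|U\|_\E .
\]
Moreover, $F^+$ is $c_n^{-1/2}$ times a difference of two chains of length $d+1$.
\end{lem}

\begin{proof}
Fix $t$. By equivariance, the integral
\[
\int\tr\big(U(Y)^\top W_0\,\nabla^2p_{t_1}\,W_1\cdots\nabla^2p_{t_d}\,W_d\big)\prod_{s\in\{0,\dots,N\}\setminus t}p_s\ dY
\]
does not change when all the $\Sigma_s$ and all the $W_l$ are conjugated by $e^{xS}$, with $S$ antisymmetric. We differentiate at $x=0$. This is allowed by the Cauchy--Schwarz inequality, since $U$ is square-integrable and the densities are Gaussian. The derivative of $W_l$ is $[S,W_l]$. By the heat equation, that of $p_s$ is
\[
\tfrac12\Tr\big([S,\Sigma_s]\nabla^2p_s\big)=\tfrac12\Tr\big(S[\Sigma_s,\eta_s]\big)\,p_s .
\]
Let $E_{ab}$ be the matrix units. We apply the resulting identity with $S=S_{ab}=E_{ab}-E_{ba}$ and with $W_iE_{ba}$ in place of $W_i$, sum over $a,b$, and divide by $n$.

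The derivative of slot $i$ puts in that slot the matrix
\[
\frac1n\sum_{a,b}[S_{ab},W_iE_{ba}]=\tr(W_i)I-W_i+\frac1n(W_i-W_i^\top).
\]
The matrix $X=[\Sigma_s,\eta_s]$ is antisymmetric, so $\frac12\sum_{a,b}\Tr(S_{ab}X)E_{ba}=X$. Hence the derivative of $p_s$, for $s\in[N]\setminus t$, puts $\frac1nW_i[\Sigma_s,\eta_s]$ in slot $i$. After summation over $t$ with the factor $(nN)^{-d/2}$, we find that $U$ is orthogonal to $F^\circ-F+F^+$ plus four kinds of errors.

We bound their tensors using $|\sum_{a,b}S_{ab}\otimes E_{ba}|\le\sqrt2\,n$. The term $\frac1n(W_i-W_i^\top)$ and the derivatives of the slots $l\ne i$ have $|\Theta_t|\le Cn^{(d-1)/2}$. The derivative of $p_0$ adds a factor $H_0^{(2)}$, and the derivative of $\nabla^2p_{t_l}$ replaces $H_{t_l}^{(2)}$ by $H_{t_l}^{(4)}$. In these last two cases, with $s=0$ or $s=t_l$, the tensor is
\[
\Theta_t=\frac1{2n}\sum_{a,b}[S_{ab},\Sigma_s]\otimes W_iE_{ba}\otimes\bigotimes_{l\ne i}W_l,\qquad|\Theta_t|\le Cn^{d/2}.
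\]
By Lemma \ref{crude}, the total error has squared norm at most $Cn^{-1}(nN)^{-d}N^dn^d=C/n$.
\end{proof}

\subsection{Tame kernels}
Fix a sequence of paths and a free ultrafilter $\omega$ on the integers. In the rest of this section, limits are taken along $\omega$, so every bounded real sequence converges. Let $\cH$ be the space of sequences of square-integrable matrix statistics with bounded $\|\cdot\|_\E$, modulo those whose norm tends to $0$. It is a Hilbert space for $\lim\langle\cdot,\cdot\rangle$, and we keep the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\E$. Let $\cH_D$ be the closure of the subspace of sequences with terms in $\cU_D$.

Consider the operator $M\mapsto\frac1N\sum_{s=1}^N\tr(\Sigma_sM)\Sigma_s$ on matrices equipped with $\|\cdot\|_2$. It is positive and has trace at most $h_2^2$, so its decreasing eigenvalues satisfy $\lambda_i\le h_2^2/i$. Let $M_i$ be orthonormal eigenvectors and set $\phi_i(s)=\tr(\Sigma_sM_i)$. The $\phi_i$ are bounded by $h_2$ and orthogonal in $L^2$, with $\|\phi_i\|_{L^2}^2=\lambda_i$.

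A \emph{polynomial kernel} is a fixed real polynomial in finitely many of the variables $\phi_i(t_l)$, using only indices with $\lim\lambda_i>0$. A uniformly bounded sequence of functions $\kappa$ on $[N]^d$ is a \emph{tame kernel} if it can be approximated arbitrarily well by polynomial kernels in the seminorm $\lim\|\cdot\|_{L^2}$. Sums of tame kernels are tame. So are products: write $\kappa\kappa'-pp'=(\kappa-p)\kappa'+p(\kappa'-p')$, and choose $p$ before $p'$.

A \emph{simple slot} is a product of a fixed number of factors. Each factor is either a bounded matrix independent of $t$ or one of $\Sigma_{t_1},\dots,\Sigma_{t_d}$, and none of the latter is repeated in the slot. A \emph{tame chain} is a chain with simple slots whose summands are multiplied by a tame kernel.

\begin{lem}\label{tame}
If $W(t)$ is a simple slot, then $\kappa(t)=\tr W(t)$ is tame.
\end{lem}

\begin{proof}
We may ignore the variables that do not occur in $W$. Let $\gamma>0$, and let $r<\infty$ be the number of indices with $\lim\lambda_i>\gamma$. As a function of one variable, $\kappa$ has the form
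\[
s\mapsto\tr(\Sigma_sM)=\sum_i\phi_i(s)\tr(M_i^\top M),\qquad\|M\|_2\le C .
\]
Its distance in $L^2$ to the span of $\phi_1,\dots,\phi_r$ is at most $C\sqrt{\lambda_{r+1}}$. Projecting on this span in each variable in turn moves $\kappa$ by at most $Cd\sqrt\gamma$ in the limit. The result is a polynomial in the $\phi_i(t_l)$, $i\le r$. Its coefficients are at most $C\lambda_r^{-d/2}$, so they can be replaced by their limits.
\end{proof}

\begin{lem}\label{reduce}
For every tame chain $F$ there are tame kernels $\kappa_0,\dots,\kappa_D$, with $\kappa_e$ in $e$ variables, such that $F-\sum_{e=0}^DJ_{\kappa_e}$ is orthogonal to $\cH_D$.
\end{lem}

\begin{proof}
We use downward induction on the length $d$. If $d>D$, then $F\perp\cH_D$. Otherwise, apply Lemma \ref{loop} to the slots $0,\dots,d$ in turn. Each step replaces a slot by $I$ and multiplies the kernel by a function that is tame by Lemma \ref{tame}. It also produces two chains of length $d+1$, in which the slot $W_i$ is split into $(W_i\Sigma_s,I)$ or $(W_i,\Sigma_s)$. Since $s$ is a new variable, these chains are tame. So, up to an element orthogonal to $\cH_D$, the chain $F$ equals some $J_\kappa$ plus finitely many tame chains of length $d+1$.
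\end{proof}

Let $\mathcal P_D\subset\cH_D$ be the span of the $P_\kappa$, where $\kappa$ is a polynomial kernel in at most $D$ variables.

\begin{lem}\label{proj}
In $\cH$, we have $\dist(\Sigma_0,\cH_D)=\dist(\Sigma_0,\mathcal P_D)$.
\end{lem}

\begin{proof}
First, every element of $\mathcal P_D$ is a finite sum of tame chains. Indeed, we may assume $\kappa(t)=\prod_lw_l(t_l)$ and expand $P_\kappa$ as in the proof of \eqref{L2}. Letting the frozen indices range freely adds a fraction $O(1/N)$ of terms, which is negligible by Lemma \ref{crude}. Each frozen position then becomes a bounded multiple of $\frac1N\sum_sw_l(s)\Sigma_s$, so the slots are simple.

Let $P^*$ be the projection of $\Sigma_0$ on the closure of $\mathcal P_D$. Let $\gamma>0$, choose $P\in\mathcal P_D$ within $\gamma$ of $P^*$, and set $F=\Sigma_0-P$. The matrix $\Sigma_0$ is a tame chain of length $0$. By Lemma \ref{reduce}, $F-\sum_eJ_{\kappa_e}\perp\cH_D$ for some tame kernels. Put $x_e=\lim\|\kappa_e\|_{L^2}$.

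By \eqref{L2}, $P_{\kappa_d}$ is in the closure of $\mathcal P_D$, so $|\langle P_{\kappa_d},F\rangle|\le C\gamma x_d$. Also $\langle P_{\kappa_d},J_{\kappa_e}\rangle=0$ for $e>d$. Using \eqref{dual} for $e=d$ and \eqref{L2} for $e<d$, we obtain
\[
x_d^2\le Cx_d\Big(\gamma+\sum_{e<d}x_e\Big).
\]
By induction $x_d\le C'\gamma$ for all $d\le D$, where $C'$ depends only on $D,c,h_1,h_2$. By \eqref{L2} again, the projection of $F$ on $\cH_D$ has norm $O(\gamma)$. Letting $\gamma\to0$ gives $\Sigma_0-P^*\perp\cH_D$.
\end{proof}

\subsection{The learned weights}

\begin{lem}\label{learn}
For every $P\in\mathcal P_D$, we have $\lim R(\hat\Sigma_n,\Sigma)\le\|\Sigma_0-P\|_\E^2$.
\end{lem}

\begin{proof}
The space $\cV_n$ is independent of $y_0$, and $\Var(y_0^\top My_0)\le2h_2^2\|M\|_F^2$. Using an orthonormal basis of $\cV_n$, we get
\[
R(\hat\Sigma_n,\Sigma)\le\E\min_{M\in\cV_n}\|\Sigma_0-M\|_2^2+\frac{2h_2^2\,\E\dim\cV_n}n ,
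\]
and the last term tends to $0$. It is therefore enough to approximate $P_\kappa$ in mean square by random elements of $\cV_n$, when $\kappa(t)=\prod_lw_l(t_l)$ and each $w_l$ is a monomial in those $\phi_i$ with $\lim\lambda_i>0$.

Set $k(u,s)=\frac1N\sum_v\tr(\Sigma_u\Sigma_v)\tr(\Sigma_v\Sigma_s)$. The variables $n^{-1/2}y_s^\top y_v$, $s\ne v$, have bounded moments of all orders, and hence so has $\hat k(u,s)$. Let $u\ne s$. Given $y_u$ and $y_s$, the terms of $\hat k(u,s)$ are independent, and
\[
n^{-2}\,\E\big[(y_u^\top y_v)^2(y_v^\top y_s)^2\mid y_u,y_s\big]=n^{-2}\big((y_u^\top\Sigma_vy_u)(y_s^\top\Sigma_vy_s)+2(y_u^\top\Sigma_vy_s)^2\big).
\]
The right side differs from $\tr(\Sigma_u\Sigma_v)\tr(\Sigma_v\Sigma_s)$ by $O(n^{-1/2})$ in $L^2$. So $\E|\hat k(u,s)-k(u,s)|^2\le C/n$.

We have $k(u,s)=\sum_i\lambda_i\phi_i(u)\phi_i(s)$, and thus $\frac1N\sum_u\phi_i(u)k(u,s)=\lambda_i^2\phi_i(s)$. If $\lim\lambda_i>0$, define
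\[
\hat\phi_i(s)=\frac1{q\lambda_i^2}\sum_{j=1}^q\phi_i(u_j)\,\hat k(u_j,s).
\]
Then $\E|\hat\phi_i(s)-\phi_i(s)|^2\le C\lambda_i^{-4}(1/q+1/n)$. Since all moments are bounded, $\hat\phi_i(s)-\phi_i(s)$ tends to $0$ in every $L^p$, uniformly in $s$. The same holds for $\hat w_l(s)-w_l(s)$, where $\hat w_l$ is obtained from $w_l$ by substituting $\hat\phi_i$ for $\phi_i$.

Fix an integer $g$, and merge the $q$ blocks into $g$ groups $I_1,\dots,I_g$, each of size at most $2N/g$ for large $n$. Let $\kappa^\circ(t)=\kappa(t)$ if the $t_l$ lie in distinct groups, and $\kappa^\circ(t)=0$ otherwise. By \eqref{L2}, $\|P_\kappa-P_{\kappa^\circ}\|_\E^2\le C/g$. Moreover,
\[
P_{\kappa^\circ}=c_n^{-d/2}\sum_{j_1,\dots,j_d\text{ distinct}}B_{w_1\mathbf 1_{I_{j_1}}}\cdots B_{w_d\mathbf 1_{I_{j_d}}}.
\]
Replacing each $w_l$ by $\hat w_l$ gives an element of $\cV_n$ for large $n$. This replacement has a vanishing effect in mean square. Indeed, the normalized Schatten $p$-norm of $B_w$ is at most
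\[
C\,\frac{\|Y\|^2}N\Big(\frac1N\sum_s|w(s)|^p\Big)^{1/p},
\]
the variable $\|Y\|^2/N$ has bounded moments of all orders by the usual net argument \cite[Section 4.4]{Ver}, and H\"older's inequality applies to each of the finitely many products. We conclude by letting $g\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{paths}]
Take paths within $1/n$ of the supremum, and $U_n\in\cU_D$ with risk within $1/n$ of $R_D(\Sigma)$. Since $R_D(\Sigma)\le h_2^2$, the sequence $(U_n)$ defines an element of $\cH_D$. Lemmas \ref{proj} and \ref{learn} give
\begin{equation}\label{final}
\lim R(\hat\Sigma_n,\Sigma)\le\dist(\Sigma_0,\cH_D)^2\le\lim R(U_n,\Sigma).
\end{equation}
This holds along every free ultrafilter, which proves the theorem.
\end{proof}

\section{Appendix: Proof of Theorem \ref{order}}\label{apxB}
Expectations now include the prior. Set $L=N+1$ and $\theta=Kh_2^2/(2n)\le1/4$, so that $\Lambda=\theta L$. We use the Brascamp--Lieb inequality \cite{BL}: a probability density proportional to $e^{-n|x|^2/2-V(x)}$, with $V$ convex, satisfies $\Var f\le\frac1n\E|\nabla f|^2$.

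The idea is to delete observations one at a time. The Bayes estimator changes slowly under deletion, whereas a statistic orthogonal to all functions of $D$ observations is destroyed quickly.

\subsection{Correlation between the unobserved samples}

\begin{lem}\label{corr}
Let $A\subset\{0,\dots,N\}$ and $\ell=L-|A|$. For $s\notin A$, let $f_s$ be a square-integrable matrix function of $(y_A,y_s)$ with $\E[f_s\mid y_A]=0$, and let $\bar f_s=\E[f_s\mid G,y_A]$. Then
\[
\Big\|\sum_{s\notin A}\bar f_s\Big\|_\E^2\le\theta\ell\sum_{s\notin A}\|f_s\|_\E^2 .
\]
\end{lem}

\begin{proof}
By density and summation over entries, we may take the $f_s$ scalar and bounded. Fix $y_A$. Each likelihood factor $(\det\Omega_t)^{1/2}\exp(-y_t^\top\Omega_ty_t/2)$ is log-concave in $G$, so the Brascamp--Lieb inequality applies to the posterior of $G$.

The function $\bar f_s$ depends on $G$ only through $\Omega_s$. Its derivative in a symmetric direction $M$ is $-\frac12\Cov(f_s,y_s^\top My_s\mid G,y_A)$. Hence
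\[
\|\nabla_{\Omega_s}\bar f_s\|_F^2\le\tfrac12h_2^2\,\E[f_s^2\mid G,y_A].
\]
By Definition \ref{prior} and the Cauchy--Schwarz inequality,
\[
\Big|\nabla_G\sum_s\bar f_s\Big|^2\le K\ell\sum_s\|\nabla_{\Omega_s}\bar f_s\|_F^2 .
\]
Since $\sum_s\bar f_s$ has posterior mean zero, the result follows by integrating over $y_A$.
\end{proof}

\subsection{Decay under deletion}
For a square-integrable statistic $Z$, define
\[
Z_A=\E[Z\mid y_A],\qquad m_j(Z)=\avg_{|A|=j}\|Z_A\|_\E^2 .
\]
The sequence $m_j(Z)$ is non-decreasing in $j$.

\begin{lem}\label{decay}
Suppose that $D<L$ and that $Z_A=0$ whenever $|A|\le D$. Let $a=(D+1)e^{-4\Lambda}$. Then $m_{j-1}(Z)\le(1-a/L)\,m_j(Z)$ for $1\le j\le L$.
\end{lem}

\begin{proof}
Write $m_j=m_j(Z)$ and let $1\le j<L$. For $|B|=j+1$, put $T_B=\frac1{j+1}\sum_{s\in B}Z_{B\setminus s}$. Then $\avg_B\langle Z_B,T_B\rangle=m_j$, so
\[
m_j^2\le m_{j+1}\avg_B\|T_B\|_\E^2=m_{j+1}\Big(\frac{m_j}{j+1}+\frac j{j+1}\avg_{A,s,s'}\langle Z_{A\cup s},Z_{A\cup s'}\rangle\Big).
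\]
In the last average, $|A|=j-1$ and $s,s'$ are distinct indices outside $A$.

Let $f_s=Z_{A\cup s}-Z_A$ and $\ell=L-j+1\ge2$. The observations are independent given $G$, so
\[
\langle Z_{A\cup s},Z_{A\cup s'}\rangle=\|Z_A\|_\E^2+\langle\bar f_s,\bar f_{s'}\rangle .
\]
Lemma \ref{corr} gives $\sum_{s\ne s'}\langle\bar f_s,\bar f_{s'}\rangle\le\theta\ell\sum_s\|f_s\|_\E^2$. Since $\avg_{A,s}\|f_s\|_\E^2=m_j-m_{j-1}$ and $\ell/(\ell-1)\le2$, the last average is at most $m_{j-1}+2\theta(m_j-m_{j-1})$. Therefore
\[
m_j^2\le m_{j+1}\Big(m_j-\frac j{j+1}(1-2\theta)(m_j-m_{j-1})\Big).
\]
When $m_j>0$, set $e_j=1-m_{j-1}/m_j$. The inequality becomes
\[
(j+1)\,e_{j+1}\ge(1-2\theta)\,j\,e_j .
\]
We may assume $Z\ne0$. The first index $j_0$ with $m_{j_0}>0$ satisfies $j_0\ge D+1$ and $e_{j_0}=1$. So $je_j\ge(D+1)(1-2\theta)^L\ge a$ for all $j\ge j_0$. For $j<j_0$ there is nothing to prove.
\end{proof}

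\subsection{End of the proof}
Let $M=\E[\Sigma_0\mid Y]$. Apply Lemma \ref{corr} to $f_s=M_{A\cup s}-M_A$. Since $\Sigma_0$ is a function of $G$,
\[
\sum_{s\notin A}\|f_s\|_\E^2=\Big\langle\Sigma_0,\sum_{s\notin A}\bar f_s\Big\rangle\le h_2\Big(\theta\ell\sum_{s\notin A}\|f_s\|_\E^2\Big)^{1/2}.
\]
Consequently $m_j(M)-m_{j-1}(M)\le\theta h_2^2$ for all $j$.

Let $Z$ be $M$ minus its projection on the closed span of the functions of at most $D$ observations. If $D\ge L$ then $Z=0$, so assume $D<L$. Reveal the observations in a uniformly random order, and decompose $M$ and $Z$ into martingale increments. As $\E Z=0$, the Cauchy--Schwarz inequality gives
\[
\|Z\|_\E^2=\langle M,Z\rangle\le h_2\sqrt\theta\,\sum_{j=1}^L\sqrt{m_j(Z)-m_{j-1}(Z)} .
\]
Let $k=\lceil L/a\rceil\le2L/a$, and cut the sum into groups of at most $k$ consecutive indices, starting from $j=L$. By Lemma \ref{decay}, group number $i\ge0$ contributes at most
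\[
\sqrt{k\,m_{L-ik}(Z)}\le\sqrt k\,e^{-i/2}\|Z\|_\E .
\]
It follows that
\[
\|Z\|_\E^2\le\frac{h_2^2\,\theta k}{(1-e^{-1/2})^2}\le\frac{13\,h_2^2\,\Lambda}a .
\]

Finally, approximate $M-Z$ by statistics $U$ of order $D$ with bounded kernels. The Haar average $\int O^\top U(OY)O\,dO$ belongs to $\cU_D$. It is at least as close to $M$ as $U$ is, because $M$ is equivariant and the law of $Y$ is invariant. The identity $R(U,\pi)=R^*(\pi)+\|U-M\|_\E^2$ completes the proof. \qed

\section{Appendix: Proof of Theorem \ref{main} and of the comparisons}\label{apxC}

\subsection{Proof of Theorem \ref{main}}
Let $\pi$ be $K$-log-concave and fix $D$. By Theorem \ref{paths}, $R(\hat\Sigma_n,\pi)\le R(U,\pi)+o(1)$ for every $U\in\cU_D$, with an error independent of $U$ and $\pi$. By Theorem \ref{order},
\[
R(\hat\Sigma_n,\pi)\le R^*(\pi)+\frac C{D+1}+o(1),
\]
where $C$ depends only on $K$, $h_2$ and $c$. We let $n\to\infty$, then $D\to\infty$. The bound extends to mixtures because $R(\hat\Sigma_n,\cdot)$ is linear and $R^*$ is concave. \qed

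\subsection{Proof of Corollary \ref{compare}}
(i) For a polynomial $p$, we have $p(B_w)\in\cU_{\deg p}$. The bound $\|B_w\|\le d_2\|Y\|^2/N$ shows that $\|B_w\|$ has bounded moments and stays below a constant $C$ with probability tending to one. Approximate $f$ uniformly on $[-C,C]$ by $p$, and apply Theorem \ref{paths}.

(ii) By linearity we may assume that $\pi$ is $K$-log-concave. The gradient of $v^\top\Omega_0^{-1}v$ in $\Omega_0$ has Frobenius norm at most $h_2^2$ for a unit vector $v$. The Brascamp--Lieb inequality gives $\Var(v_i^\top\Sigma_0v_i\mid Y)\le Kh_2^4/n$. The matrix $\Sigma_0-\Sigma^{\rm or}$ is orthogonal to every $v_iv_i^\top$, so
\[
R^*(\pi)\le R\big(\E[\Sigma^{\rm or}\mid Y],\pi\big)\le\E\|\Sigma^{\rm or}-\Sigma_0\|_2^2+Kh_2^4/n .
\]
Theorem \ref{main} concludes. \qed

\subsection{Proof of Proposition \ref{gap}}
Here $h_1=1/5$, $h_2=1$ and $\E|y_s|^4\le3n^2$. Given the labels, the average of $y_sy_s^\top$ over the $N'$ indices $s\in[N]$ with $\sigma(s)=\sigma(0)$ has risk at most $3n/N'$. Since $N'/N\to1/2$ in probability and Bayes risks are at most $1$, Theorem \ref{main} applied conditionally on the labels gives the upper bound.

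Let $T_1,T_2$ be the covariances of the two regimes, and let $\bar w\ge d_1$ be the mean weight. Then
\[
\E\|B_w-\tfrac12\bar w(T_1+T_2)\|_2^2\le3d_2^2c_n,\qquad[T_1,T_2]=T_1T_2[G_1,G_2]T_2T_1 .
\]
The conditioning on $\|G_i\|\le2$ has probability tending to one, and $\|[G_1,G_2]\|_2^2\to1/2$ in probability for independent Gaussian matrices with this normalization. Also $[\Sigma_0,T_1+T_2]=\pm[T_1,T_2]$. So there are $r',C>0$, depending only on $d_1,d_2$, such that for small $c$ and large $n$ we have $\|[\Sigma_0,B_w]\|_2\ge r'$ and $\|B_w\|\le C$ with probability at least $1/2$. Since $\Sigma^{\rm or}$ commutes with $B_w$,
\[
\|[\Sigma_0,B_w]\|_2\le2\|B_w\|\,\|\Sigma_0-\Sigma^{\rm or}\|_2 ,
\]
which gives the lower bound. \qed

\section{Appendix: Proof of Theorem \ref{threshold}}\label{apxD}
Rescaling the data does not change $\cV_n$, so we may assume $h_2=1$. Set $\delta=1-h_1$, so that $\varepsilon=\delta/\sqrt c$. In this section, $C$ depends only on $\varrho$.

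\subsection{Case $\varepsilon\le\varepsilon_0$}
Assume $\varepsilon\le1$. Fix a sequence of paths and an ultrafilter as in Appendix \ref{apxA}. Let $\cH_{\rm eq}\subset\cH$ be the closure of the equivariant sequences. We shall prove that
\begin{equation}\label{claim}
U\in\cH_{\rm eq}\ \text{ and }\ U\perp\cH_D\text{ for all }D\quad\Longrightarrow\quad\langle U,\Sigma_0\rangle=0 .
\end{equation}
This implies $\dist(\Sigma_0,\cH_D)\to\dist(\Sigma_0,\cH_{\rm eq})$ as $D\to\infty$. The first assertion of (i) then follows from the first inequality in \eqref{final}, as in the proof of Theorem \ref{paths}. The second follows because the posterior mean of an invariant prior is equivariant.

Let $U$ be as in \eqref{claim}, with $\|U\|_\E\le1$. Write
\[
z_s=y_sy_s^\top-I=\xi_s+\Delta_s,\qquad\Delta_s=\Sigma_s-I .
\]
Then $\|\Delta_s\|\le\delta$ and $\|\Omega_s-I\|\le\varrho\delta$. We say that $F$ has \emph{type $(d,e)$} if
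\[
F=(nN)^{-(d+e)/2}{\sum}^*z_{t_1}\cdots z_{t_d}\,A_0(t)\,\xi_{t_{d+1}}A_1(t)\cdots\xi_{t_{d+e}}A_e(t),
\]
with deterministic matrices satisfying $\|A_l(t)\|\le1$. Let $a(d,e)$ be the supremum of $|\langle U,F\rangle|$ over sequences of this type, with $a(d,e)=0$ if an index is negative. The same bound holds for averages of matrices of a given type, since for each $n$ one can select the worst term. We have to show that $a(0,0)=0$.

\subsubsection{A first bound}
A factor $\Delta_s$ at one position, summed over its index, gives $\varepsilon$ times an average of expressions with that position removed. By Lemma \ref{pairing}, a sequence of type $(0,e)$ has norm at most $1$ in $\cH$, since each trace there has the form $\tr(A^\top\Sigma_sA\Sigma_{s'})\le1$. Expanding every $z_s$ gives
\begin{equation}\label{apriori}
a(d,e)\le(1+\varepsilon)^d\le2^d .
\end{equation}

\subsubsection{The loop equation in terms of $\xi$}
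Consider a matrix $A=A(t)$, with $\|A\|\le1$, that stands between $\xi_u$ and $\xi_v$ in a chain. If a neighbor is absent, we take its covariance to be $I$. Put
\[
\alpha=\frac{\tr(\Sigma_uA\Sigma_v)}{\tr(\Sigma_u\Sigma_v)},\qquad|\alpha|\le\varrho^2 .
\]
The slot $\Sigma_u(A-\alpha I)\Sigma_v$ has zero trace, and $[\Sigma_s,\eta_s]=[\xi_s,\Omega_s-I]$. By Lemma \ref{loop}, the inner product with $U$ is unchanged in $\cH$ by the substitution
\begin{equation}\label{rule}
A\ \longrightarrow\ \alpha I+\frac1n\sum_{s\in[N]\setminus t}(A-\alpha I)\,\Sigma_v\,[\xi_s,\Omega_s-I]\,\Omega_v .
\end{equation}
This remains true when some positions that are not adjacent to $A$ carry $z$ instead of $\xi$. To see it, expand these factors and freeze the indices of the $\Delta$'s. The error in Lemma \ref{loop} is uniform in the frozen indices. Excluding their values from the sum over $s$ removes a fraction $O(1/N)$ of the tuples, which is negligible by Lemma \ref{crude}.

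\subsubsection{Contraction}
Let $F$ have type $(d,e)$. We perform three operations, omitting the first and the third if $d=0$.
\begin{itemize}
\item Replace $z_{t_d}$ by $\xi_{t_d}$. This changes $\langle U,F\rangle$ by at most $\varepsilon\,a(d-1,e)$.
\item Apply \eqref{rule} to $A_0$. This gives a term with $A_0=\alpha I$, and two terms with one more factor $\xi$ and a coefficient at most $C\varepsilon$.
\item Restore $z_{t_d}$ in these three terms. The error is at most $C\varepsilon\,a(d-1,e)+C\varepsilon^2a(d-1,e+1)$.
\end{itemize}
The two longer terms now contribute at most $C\varepsilon\,a(d,e+1)$. If $e=0$, the term with $A_0=\alpha I$ belongs to $\cH_d$ and contributes nothing. If $e\ge1$, we write $\xi_{t_{d+1}}=z_{t_{d+1}}-\Delta_{t_{d+1}}$ in it, and bound its contribution by $Ca(d+1,e-1)+C\varepsilon\,a(d,e-1)$. Altogether, for some $C\ge1$ independent of $d$ and $e$,
\[
a(d,e)\le Ca(d+1,e-1)+C\varepsilon\big(a(d,e+1)+a(d,e-1)+a(d-1,e)+a(d-1,e+1)\big).
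\]
Let $\mu=4C$ and $S=\sup_{d,e}2^{-d}\mu^{-e}a(d,e)$, which is finite by \eqref{apriori}. Then
\[
S\le\big(\tfrac12+3C\mu\varepsilon\big)S .
\]
For $\varepsilon\le\varepsilon_0:=1/(7C\mu)$ this forces $S=0$, and \eqref{claim} follows.

\subsection{Case $\varepsilon\ge\varepsilon_1$}
We take $\varepsilon_1\ge1$, so that $c<1$. Let $b=\delta/2$ and $\bar h=1-b$. Draw independent uniform signs $\sigma_{t,i}$ for $0\le t\le N$ and $1\le i\le n$, and set
\[
\Sigma_t^\sigma=\bar hI+b\Diag(\sigma_{t,1},\dots,\sigma_{t,n}).
\]
Let $\pi_\sigma$ be the law of $(O\Sigma_t^\sigma O^\top)_t$, with $O$ Haar distributed. It is an invariant prior for each $\sigma$.

Consider an estimator $U$ that does not depend on $\sigma$. Even when $O$ is revealed, the only information on $\sigma_{0,i}$ is the $i$th coordinate of $O^\top y_0$, a centered Gaussian variable with variance $h_1$ or $1$. With probability at least $1/2$ it lies in $[-1,1]$, where the likelihood ratio is between $e^{-\varrho/2}$ and $\sqrt\varrho$. Hence, for some $r>0$ depending only on $\varrho$,
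\[
\E_\sigma R(U,\pi_\sigma)\ge r\delta^2 .
\]

We now construct an equivariant estimator that uses $\sigma$. Its risk can be computed with $O=I$. Let
\[
Q_i=\frac1{Nb}\sum_{s=1}^N\sigma_{s,i}\,y_sy_s^\top .
\]
Over the joint law of $(\sigma,Y)$, the summands are independent and $\E Q_i=E_{ii}$. For a unit vector $v$, the variables $\sigma_{s,i}(v^\top y_s)^2$ are sub-exponential with an absolute constant. Bernstein's inequality and a union bound over a $1/4$-net of the sphere \cite[Sections 2.8 and 4.4]{Ver} give
\[
\E\|Q_i-E_{ii}\|^2\le Cc_n/b^2 .
\]
Let $\hat Q_i$ be the best rank-one approximation of $Q_i$, or $0$ if its two largest singular values are equal. It is equivariant and satisfies $\|\hat Q_i-Q_i\|\le\|E_{ii}-Q_i\|$. Since $\hat Q_i-E_{ii}$ has rank at most two, $\|\hat Q_i-E_{ii}\|_F^2\le8\|Q_i-E_{ii}\|^2$.

Set $U_\sigma=\bar hI+b\sum_i\sigma_{0,i}\hat Q_i$. The signs $\sigma_{0,i}$ are independent of the $\hat Q_i$, so the cross terms vanish and
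\[
\E_\sigma R^*(\pi_\sigma)\le\E_\sigma R(U_\sigma,\pi_\sigma)=\frac{b^2}n\sum_{i=1}^n\E\|\hat Q_i-E_{ii}\|_F^2\le Cc_n .
\]
For every $U$ there is therefore a $\sigma$ with $R(U,\pi_\sigma)-R^*(\pi_\sigma)\ge r\delta^2-Cc_n$. This lower bound converges to $c(r\varepsilon^2-C)$, which is positive when $\varepsilon_1$ is large enough. \qed

\end{document}
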